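\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{\bf A short proof of the input-dimension error bound for generative adversarial networks with nearly Lipschitz discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the bound of Tan, Zhou and Lin on the generalization error of generative adversarial networks as a function of the input dimension. We keep their network sizes and cover all their smoothness indices, input dimensions and numbers of generated samples. The bound is obtained in expectation, with one logarithmic factor to spare. The proof uses networks of constant depth, constructed in about a page, and needs no bit extraction, covering numbers or chaining. The generator ranges over the full network class. The discriminator is required to be Lipschitz up to an additive term of the order of its approximation error, a condition absent from the printed statement. We show that this condition cannot simply be deleted: for one fixed discrete source distribution and suitable smoothness indices, no choice of unconstrained classes attains the bound uniformly over the H\"older generators.
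\end{abstract}

\section{Introduction}
\label{sec:intro}

Generative adversarial networks (GANs) learn a target distribution $\mu$ on $\R^D$ by transforming a source distribution $\nu$ on $\R^d$ \citep{goodfellow,arjovsky}. Given a class $\cG$ of generator networks and a class $\cF$ of discriminator networks, the population problem is
\[
\min_{g\in\cG}\ \sup_{f\in\cF}\ \big\{\E_{x\sim\mu}f(x)-\E_{z\sim\nu}f(g(z))\big\}.
\]
The input dimension $d$ is chosen by the user. Its effect is quantified by the main theorem of \citet[Theorem~2.1]{tzl}, henceforth TZL. Suppose that there are $n$ observations and $m$ generated samples, and that the true generators and the evaluation functions have H\"older smoothness $\beta_1>0$ and $\beta_2\ge1$. Write
\begin{equation}\label{eq:eps}
\eps_1=n^{-\frac{\beta_1}{2\beta_1+d}},\qquad \eps_2=n^{-\frac{\beta_2}{2\beta_2+D}}.
\end{equation}
TZL allow the product of width and depth to be of order $\sqrt n\,\eps_1$ for the generator and $\sqrt n\,\eps_2$ for the discriminator. They bound the error by $(\eps_1+\eps_2)(1+\sqrt{n/m})$, up to logarithms, plus a term that vanishes when $\mu$ has a H\"older generator of dimension $d$.

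Such bounds rest on an error decomposition, a statistical estimate and an approximation theorem. The decomposition is a sequence of triangle inequalities; versions appear in \citet{liang}, \citet{chen}, \citet{chae} and \citet{huang}, and ours is the standard one. For the statistical error, TZL combine \citet{bartlett} with covering numbers and empirical process arguments. A recent account of this method is given by \citet{survey}.

Most of the work lies in the approximation theorem, which TZL take from \citet{huang} and \citet{jiao}. These results build on the bit extraction construction of \citet{lu} and carry logarithmic overheads in width and depth. The wide networks of \citet{kohler} avoid bit extraction but have logarithmic depth, so they too exceed the size allowed by TZL at the required accuracy. The overheads are removed, for general width and depth, by \citet{yang} and \citet{nagler}, using more elaborate encodings of the coefficients.

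Our strategy is to use the fact that the theorem leaves the depth free, and to make it constant. A layer of width $W$ has $W^2$ weights, so each Taylor coefficient can be stored in a weight of its own and read back by the single formula \eqref{eq:table}. The resulting approximation statement, Proposition~\ref{prop:approx}, is a known special case of the last two works; what we add is its short proof. The ingredients have earlier sources. Storing coefficients in the weights by means of a coarse and a fine grid is an idea of \citet{kohler}; see also \citet{yun}. Squaring by sawtooth functions is due to \citet{yarotsky}, with fixed-depth versions in \citet{petersen} and \citet{lu}. Taking a median to repair the cell boundaries is due to \citet{lu}, with more economical forms in \citet{siegel} and \citet{nagler}.

The rest of the proof is three inequalities and a Vapnik--Chervonenkis (VC) bound for level sets. It quotes two general facts about VC classes and no result of TZL. If finite classes of networks are accepted, Hoeffding's inequality replaces both facts.

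Our statement departs from the printed one in one respect. To pass from the approximation of a generator to the approximation of its distribution, one needs some continuity of the discriminators. \citet{huang} impose a Lipschitz condition for this purpose, \citet{kunkel} impose a H\"older condition, and the experiments of TZL use gradient penalties or spectral normalization. The class printed in the theorem of TZL, however, is constrained only in size and supremum norm. We require the discriminators to be Lipschitz up to an additive term of order $\eps_2$. This holds automatically for any network that approximates an evaluation function to that accuracy, so no Lipschitz constant of a network has to be estimated. We also prove that, without a constraint, the bound can fail to hold uniformly over the true generators.

Section~\ref{sec:theory} states the approximation result and the error bound. Section~\ref{sec:free} treats unconstrained discriminators, and Section~\ref{sec:conc} concludes. All proofs are in the supplementary material below; Parts A and B contain the whole proof of the bound.

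\section{Theoretical results}
\label{sec:theory}

Let $\sigma(t)=\max(t,0)$. A ReLU network of depth $L\ge 1$ is a map $T_L\circ\sigma\circ\cdots\circ\sigma\circ T_0$ with affine $T_l$, where $\sigma$ acts coordinatewise. Its width is the largest number of units in a hidden layer, and its size is the number of its weights and biases. As in TZL, $\NN(W,L,S,B)$ consists of all networks of width $W$, depth $L$ and size $S$ whose outputs are everywhere bounded by $B$ in absolute value. We call this a \emph{full} class.

Fix $R\ge1$, and write $\beta=s+r$ with an integer $s\ge0$ and $r\in(0,1]$. The H\"older class $\cH^\beta([0,1]^k)$ consists of the functions whose partial derivatives of order at most $s$ are bounded by $R$ and whose derivatives of order $s$ are $r$-H\"older with constant $R$.\footnote{TZL use the constant $1$ but list no bound on the derivatives of order exactly $s$. For $s\ge1$, the mean value theorem places their class inside ours with $R=3$. For $s=0$, the same holds with $R=\sqrt k$ after subtracting a constant. The constant is immaterial for evaluation functions, and generators with values in the cube need no such subtraction.} For vector-valued maps the condition applies to each coordinate. We extend such functions to $\R^k$ by first projecting the argument onto the cube. The notation $a\preceq b$ means $a\le Cb$. Constants, including those in $O(\cdot)$, depend only on the dimensions, the smoothness indices and $R$.

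One approximation result serves both the generator and the discriminator.

\begin{proposition}\label{prop:approx}
Let $\beta>0$, and let $k\ge1$ and $q\ge2$ be integers. For every $h\in\cH^\beta([0,1]^k)$ there is a ReLU network $\phi$ of depth $O(1)$ and width $O(q^k)$ such that $|\phi|\le R$ and $|\phi-h|\preceq q^{-2\beta}$ on $\R^k$.
\end{proposition}

The proof is in Supplementary Material~A.

For a symmetric class $\cF$, the integral probability metric is $d_\cF(P,Q)=\sup_{f\in\cF}\int f\,d(P-Q)$. Let $g_\#\nu$ be the law of $g(Z)$ for $Z\sim\nu$. Let $\mu_n$ and $\nu_m$ be the empirical distributions of $n$ independent draws from $\mu$ and $m$ independent draws from $\nu$. A \emph{GAN estimator with tolerance $\eta\ge0$} is a measurable choice of $\hat g\in\cG$ such that
\begin{equation}\label{eq:gan}
d_\cF(\hat g_\#\nu_m,\mu_n)\le\inf_{g\in\cG}d_\cF(g_\#\nu_m,\mu_n)+\eta .
\end{equation}
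The estimator of TZL is the case $\eta=0$.

\begin{definition}[Nearly Lipschitz discriminator]
A function $f:\R^D\to\R$ is nearly $K$-Lipschitz, at sample size $n$, if
\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le K\big(\|x-y\|_2+\eps_2\big)\qquad\text{for all }x,y\in\R^D .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $d,D\ge1$, $\beta_1>0$, $\beta_2\ge1$ and $\cH=\cH^{\beta_2}([0,1]^D)$. There are constants $K$ and $C$ and, for every $n\ge2$, classes
\begin{align*}
\cG&=\{g:\R^d\to\R^D\mid g\in\NN(W_\cG,L_\cG,S_\cG,R)\},\\
\cF&=\{f:\R^D\to\R\mid f\in\NN(W_\cF,L_\cF,S_\cF,R),\ f\text{ nearly $K$-Lipschitz}\},
\end{align*}
with
\begin{equation}\label{eq:budget}
W_\cG L_\cG\preceq n^{\frac{d}{2(2\beta_1+d)}},\qquad W_\cF L_\cF\preceq n^{\frac{D}{2(2\beta_2+D)}},
\end{equation}
such that the following holds. For all distributions $\nu$ on $[0,1]^d$ and $\mu$ on $[0,1]^D$ and all $m\ge2$, every estimator \eqref{eq:gan} satisfies
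\begin{equation}\label{eq:main}
\begin{split}
\E\, d_\cH(\hat g_\#\nu,\mu)\le{}&\inf_{\bar g\in\cH^{\beta_1}([0,1]^d)}d_\cF(\bar g_\#\nu,\mu)+\eta\\
&+C(\eps_1+\eps_2)\left\{\log n+\sqrt{\frac{n\log n\log m}{m}}\right\}.
\end{split}
\end{equation}
\end{theorem}

The proof is in Supplementary Material~B. To recover the bound of TZL, take $\eta=0$ and $\mu=g_{0\#}\nu^{d_0}$. Here $\nu^{d_0}$ is the source in dimension $d_0$, the least dimension in which $\mu$ has a generator $g_0\in\cH^{\beta_1}$. Since
\[
\sqrt n\,\eps_1=n^{\frac{d}{2(2\beta_1+d)}},\qquad \sqrt n\,\eps_2=n^{\frac{D}{2(2\beta_2+D)}},
\]
their bound is, up to a constant, the right side of \eqref{eq:main} with its second line multiplied by $\log n$. Markov's inequality turns \eqref{eq:main} into their $\mathcal O_p$ statement. The case $d<d_0$ is included, and the infimum in \eqref{eq:main} is no larger than the one formed with the full discriminator class.

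When $d=d_0$ the infimum is zero. As $m^{-1}\log m\preceq n^{-1}\log n$ for $m\ge n$, their corollary follows as well.

\begin{corollary}
For the classes of Theorem~\ref{thm:main}, if $\mu=g_{0\#}\nu^{d_0}$, $d=d_0$, $\nu=\nu^{d_0}$, $m\ge n$ and $\eta=0$, then
\[
\E\, d_\cH(\hat g_\#\nu,\mu)\preceq\Big(n^{-\frac{\beta_1}{2\beta_1+d_0}}+n^{-\frac{\beta_2}{2\beta_2+D}}\Big)\log n .
\]
\end{corollary}

\section{Unconstrained discriminators}
\label{sec:free}

Condition \eqref{eq:lip} enters the error analysis once, in the last line of \eqref{eq:chain}. For the full discriminator class, the same proof gives \eqref{eq:main} with the infimum taken over $\cG$ instead of $\cH^{\beta_1}([0,1]^d)$. The next result shows that this difference is real, however the architectures are chosen.

\begin{proposition}\label{prop:counter}
Let $d=D=1$, $\beta_1=30$, $\beta_2=1$ and $m=n$. There is a fixed discrete distribution $\nu$ on $[0,1]$ with the following property. For each $n$, let $\cG$ and $\cF$ be any nonempty full classes, with $\cG$ obeying \eqref{eq:budget}. Then there are maps $g_{0,n}:[0,1]\to[0,1]$ in $\cH^{\beta_1}([0,1])$ such that, for $\mu=(g_{0,n})_\#\nu$, with probability tending to one there is an exact minimizer $\hat g$ in \eqref{eq:gan} with
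\[
d_\cH(\hat g_\#\nu,\mu)\ge n^{-1/4}.
\]
If $\cF$ contains a nonconstant function, every exact minimizer satisfies this inequality on the same event.
\end{proposition}

For these parameters the bound of TZL is of order $n^{-1/3}\log^2n$. The proof, in Supplementary Material~C, starts from the familiar observation that unconstrained discriminators separate distributions that are arbitrarily close \citep{arjovskybottou}. We use it to make the generator spend all its parameters on matching atoms in a tiny interval, which leaves none for a lighter atom farther away.

\section{Conclusion}
\label{sec:conc}

For nearly Lipschitz discriminators, the bound of TZL follows from one constant-depth construction and an elementary VC estimate, uniformly over the source and the target. With unconstrained discriminators, uniformity over the target can fail. We do not decide whether unconstrained discriminators attain the bound for each fixed target separately, or for special sources such as the uniform distribution. The selection consistency of the penalized estimator of TZL is a separate result and is not treated here.

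\appendix
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:approx}}

Call a map \emph{small} if a network of depth $O(1)$ and width $O(q^k)$ computes it. A continuous piecewise linear function of one variable with $O(q)$ pieces is small. Since $t=\sigma(t)-\sigma(-t)$ and $\max(a,b)=a+\sigma(b-a)$, a bounded number of compositions, linear combinations, maxima and minima preserves smallness.

\paragraph{Step 1: polynomials.}
Let $e(t)=t(1-t)$ on $[0,1]$. Let $I$ be its piecewise linear interpolant at the nodes $j/q$, and let $T$ interpolate the values $0,1,0,1,\dots$ at the same nodes. On $[j/q,(j+1)/q]$,
\[
e(t)-I(t)=\Big(t-\frac jq\Big)\Big(\frac{j+1}q-t\Big)=q^{-2}e(T(t)).
\]
Iterating this identity $p=\lceil\beta\rceil$ times shows that the small function $\sum_{i=0}^{p-1}q^{-2i}I\circ T^{\circ i}$ is within $q^{-2\beta}$ of $e$. By rescaling and the identity $4ab=(a+b)^2-(a-b)^2$, small functions approximate products, and hence any fixed polynomial, to within $O(q^{-2\beta})$ on any fixed bounded set.

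\paragraph{Step 2: tables.}
Let $J=\{0,\dots,q\}^k$, and let $c_{ab}\in[0,1]$ be given for $a,b\in J$. For all $u,v\in J$,
\begin{equation}\label{eq:table}
c_{uv}=\sum_{a\in J}\sigma\Big(\sum_{b\in J}c_{ab}\,\sigma\big(1-\|v-b\|_1\big)-\|u-a\|_1\Big).
\end{equation}
Indeed, the inner sum equals $c_{av}\le1$, so only the term $a=u$ can be nonzero. The right side is a small function of $(u,v)$. One layer computes the absolute values, a second computes the $2|J|$ numbers $\sigma(1-\|v-b\|_1)$ and $\|u-a\|_1$, and a third computes the $|J|$ outer terms. After rescaling, any real table indexed by $J\times J$ can be read in this way.

\paragraph{Step 3: addresses.}
Put $\delta=1/(2k+1)$, and call $t$ \emph{bad} if $N-\delta<t<N$ for some integer $N$. The ramp $\chi(t)=\min\{1,\sigma(1+t/\delta)\}$ equals $\mathbf 1\{t\ge0\}$ unless $-\delta<t<0$. The functions
\[
u(t)=\sum_{j=1}^q\chi(t-qj),\qquad v(t)=\sum_{j=1}^q\chi\big(t-qu(t)-j\big)
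\]
are small. If $t\in[0,q^2+1)$ is not bad, then $u(t)=\lfloor t/q\rfloor$ and $v(t)=\lfloor t\rfloor-qu(t)$, and both lie in $\{0,\dots,q\}$.

\paragraph{Step 4: assembly.}
Write the Taylor polynomial of $h$ of degree $s$ at $y$ as $P(c(y),x)$, where $P(c,x)=\sum_{|\alpha|\le s}c_\alpha x^\alpha$ is a fixed polynomial in $(c,x)$. The coefficients $c_\alpha(y)$ are $O(1)$, and Taylor's theorem gives
\[
|h(x)-P(c(y),x)|\preceq\|x-y\|_\infty^\beta\qquad(x,y\in[0,1]^k).
\]
For each $\alpha$, store $c_\alpha((qa+b)/q^2)$ as entry $(a,b)$ of a table, using $0$ if this point is outside the cube.

For $i=0,\dots,2k$, define a small function $\phi_i(x)$ as follows. Apply Step~3 to the numbers $q^2x_l+i\delta$, $1\le l\le k$, to obtain vectors $u$ and $v$. Read the coefficients at $(u,v)$ by Step~2, and evaluate $P$ at these coefficients and $x$ by Step~1. If $x\in[0,1]^k$ and none of the $k$ numbers is bad, then $y=(qu+v)/q^2$ lies in the cube and $\|x-y\|_\infty\le q^{-2}$. In that case $|\phi_i(x)-h(x)|\preceq q^{-2\beta}$.

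The shifts are spaced by $\delta$ modulo $1$, so each coordinate of $x$ is bad for at most one $i$. Thus at least $k+1$ of the $2k+1$ values $\phi_i(x)$ are within $O(q^{-2\beta})$ of $h(x)$, and so is their median. The median is small, being the maximum over all sets of $k+1$ indices of the minimum over the set. Clipping the input to $[0,1]^k$ and the output to $[-R,R]$ gives $\phi$. \qed

\section{Proof of Theorem~\ref{thm:main}}

We use two general facts, in which the constants are absolute.
\begin{itemize}
\item[(V1)] As $\phi$ ranges over a fixed real-valued ReLU architecture of depth $L$ and size $S$, the sets $\{\phi>0\}$ have VC dimension $O(SL\log S)$ \citep{bartlett}.
\item[(V2)] Let $P_N$ be the empirical distribution of $N\ge2$ independent draws from $P$. For a countable class of measurable sets of VC dimension at most $V$, where $V\ge1$, one has $\E\sup_A|P_N(A)-P(A)|\preceq\sqrt{V\log N/N}$ (\citealp{vc}; see \citealp[Chapters 3--4]{devroye}).
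\end{itemize}

\paragraph{Step 1: the classes.}
Apply Proposition~\ref{prop:approx} with $q=\lceil n^{1/(2(2\beta+k))}\rceil$. For the generator take $(k,\beta)=(d,\beta_1)$, with $D$ networks in parallel. For the discriminator take $(k,\beta)=(D,\beta_2)$. The resulting depths are constant, and the widths satisfy \eqref{eq:budget}. Let $S_\cG$ and $S_\cF$ be the sizes when every hidden layer has the full width; smaller networks are included by padding.

Every $\bar g\in\cH^{\beta_1}([0,1]^d)$ is then uniformly within $O(\eps_1)$ of some $g\in\cG$. Every $h\in\cH$ is uniformly within $C_0\eps_2$ of some $f\in\NN(W_\cF,L_\cF,S_\cF,R)$, for a constant $C_0$. Since $\beta_2\ge1$, the function $h$ is $R\sqrt D$-Lipschitz. Hence $f$ satisfies \eqref{eq:lip} with $K=\max(R\sqrt D,2C_0)$, and $f\in\cF$.

\paragraph{Step 2: the decomposition.}
Put
\[
\xi=d_\cF(\mu_n,\mu)+\sup_{g\in\cG}d_\cF(g_\#\nu_m,g_\#\nu).
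\]
For every $g\in\cG$, the quantities $d_\cF(g_\#\nu_m,\mu_n)$ and $d_\cF(g_\#\nu,\mu)$ differ by at most $\xi$. Fix $\bar g$, and let $g\in\cG$ be its approximation. By Step~1, then \eqref{eq:gan}, then \eqref{eq:lip},
\begin{equation}\label{eq:chain}
\begin{aligned}
d_\cH(\hat g_\#\nu,\mu)
&\le d_\cF(\hat g_\#\nu,\mu)+2C_0\eps_2\\
&\le d_\cF(g_\#\nu,\mu)+2\xi+\eta+2C_0\eps_2\\
&\le d_\cF(\bar g_\#\nu,\mu)+2\xi+\eta+O(\eps_1+\eps_2).
\end{aligned}
\end{equation}

\paragraph{Step 3: the statistical error.}
Each of the classes $\cF$ and $\cF\circ\cG=\{f\circ g\}$ lies in one architecture of constant depth and width $O(\sqrt n(\eps_1+\eps_2))$. A threshold can be absorbed in the output bias. By (V1), their level sets $\{\phi>t\}$ therefore have VC dimension $O(n(\eps_1+\eps_2)^2\log n)$. Since $|\phi|\le R$,
\[
\int\phi\,d(P_N-P)=\int_{-R}^R(P_N-P)\{\phi>t\}\,dt .
\]
It suffices to consider rational $t$ and a countable family of $\phi$ that is uniformly dense on the cube. Applying (V2) with $N=n$ and with $N=m$ gives
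\[
\E\,\xi\preceq(\eps_1+\eps_2)\sqrt{n\log n}\left\{\sqrt{\frac{\log n}{n}}+\sqrt{\frac{\log m}{m}}\right\}.
\]
Taking expectations in \eqref{eq:chain}, and then the infimum over $\bar g$, proves \eqref{eq:main}. \qed

\paragraph{Finite classes.}
Facts (V1) and (V2) are needed only because the classes are infinite. In Part~A, only the tables depend on $h$. Rounding their $O(q^{2k})$ entries to multiples of $q^{-2\beta}$ preserves the error $O(q^{-2\beta})$ and leaves $\exp\{O(q^{2k}\log q)\}$ possible networks. Let $\cG$ and $\cF$ consist of these rounded approximations, with $\cF$ closed under negation. Then \eqref{eq:chain} still holds, and $\log(|\cF||\cG|)\preceq n(\eps_1+\eps_2)^2\log n$. Hoeffding's inequality and a union bound give
\[
\E\,\xi\preceq(\eps_1+\eps_2)\big(1+\sqrt{n/m}\big)\sqrt{\log n},
\]
which proves \eqref{eq:main} for these classes without VC theory.

\section{Proof of Proposition~\ref{prop:counter}}

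We use three facts from \citet[Chapter 2]{bcr}. Sets defined from polynomial inequalities by first-order formulas are semialgebraic. Semialgebraic maps do not increase dimension. A semialgebraic subset of $\R^N$ with empty interior lies in the zero set of a nonzero polynomial. Write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\paragraph{Step 1: full classes detect atoms.}
Let $\omega$ be the supremum of $f(a)-f(a')$ over $f\in\cF$ and $a,a'\in\R$. For all distributions $P,Q$ and all $y\in\R$,
\begin{equation}\label{eq:atoms}
\tfrac12\,\omega\,|P\{y\}-Q\{y\}|\le d_\cF(P,Q)\le\omega\,\TV(P,Q).
\end{equation}
The upper bound is immediate. For the lower bound, note that $\cF$ is invariant under affine changes of the input. Each $f\in\cF$ is bounded and piecewise linear, hence constant near $+\infty$ and near $-\infty$. As $\lambda\to\infty$,
\[
f(a+\lambda(x-y))-f(a'+\lambda(x-y))\longrightarrow\{f(a)-f(a')\}\,\mathbf 1\{x=y\},
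\]
and dominated convergence gives the claim.

\paragraph{Step 2: the source.}
For each realizable triple $(W,L,S)$, let $U$ be the set of all bounded networks $\R\to\R$ with that width, depth and size. It is invariant under affine changes of input and output. For finite $A\subset\R$, the set of restrictions $U|_A\subseteq\R^A$ is semialgebraic of dimension at most $S$. Choose $A=A(W,L,S)$ of largest cardinality such that $U|_A$ has nonempty interior. Then $1\le|A|\le S$, and by affine invariance we may take $A\subset[0,1/2]$.

Let $\nu$ put mass $cS^{-10}$ on each point of each $A(W,L,S)$, adding the masses where points coincide, and mass $c2^{-j}$ on $w_j=1/2+1/j$ for $j\ge2$. There are at most $S^2$ triples with a given $S$. Hence $c$ can be chosen to make $\nu$ a probability distribution, and $\sum_z\sqrt{\nu\{z\}}<\infty$. Bounding the error at each atom by its standard deviation gives
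\begin{equation}\label{eq:tv}
\E\,\TV(\nu_n,\nu)+\E\,\TV(\mu_n,\mu)\preceq n^{-1/2}
\end{equation}
for every push-forward $\mu$ of $\nu$.

\paragraph{Step 3: the target.}
Fix a large $n$, and let $U$, $A$ and $S$ correspond to $\cG$. Since $S\le4(W_\cG L_\cG)^2\preceq n^{1/61}$, each point of $A$ has mass at least a constant times $n^{-1/6}$. Put $j=\lceil\frac15\log_2n\rceil$, $w=w_j$ and $\rho=\nu\{w\}\asymp n^{-1/5}$. Choose a finite set of atoms $E\supseteq A\cup\{w\}$ with $\nu(E)\ge1-n^{-2}$.

Let $p=|A|$. By maximality, for each ordered tuple of $p+1$ distinct points of $E$ there is a nonzero polynomial $Q(y_1,\dots,y_p,t)$ that vanishes on the values of every $g\in U$ at that tuple. For almost every $y\in\R^p$, none of these finitely many polynomials $Q(y,\cdot)$ is identically zero. As $U|_A$ has nonempty interior, there is $g^*\in U$ such that $y=g^*|_A$ has this property and has distinct coordinates. Put $Y=g^*(A)$. Then
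\[
\mathcal T=\{g|_E: g\in U,\ g(E)\supseteq Y\}
\]
is finite. Indeed, such a $g$ takes the values $y_1,\dots,y_p$ at $p$ distinct points of $E$, and its value at any other point of $E$ is a root of one of the $Q(y,\cdot)$.

An invertible affine change of the output of $g^*$ changes $Y$ and $\mathcal T$ in the same way. We may therefore assume that $g^*\ge0$, that $g^*\in\cG$, and that all members of $\mathcal T$, including $g^*|_E$, are as close to zero as we wish.

The other atoms of $\nu$ are at distance at least $1/(j(j+1))$ from $w$. There is thus a nonnegative smooth bump that vanishes at them, has all derivatives of order at most $30$ bounded by $1/2$, and has height $b\asymp j^{-60}$ at $w$. Make $g^*$ so small that all members of $\mathcal T$ are bounded by $\rho b/2$. Make it also small enough that adding nonnegative bumps at the points of $E\setminus\{w\}$ produces a map $g_{0,n}:[0,1]\to[0,1]$ in $\cH^{30}([0,1])$ with
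\[
g_{0,n}=g^*\ \text{ on }E\setminus\{w\},\qquad g_{0,n}(w)=b .
\]

\paragraph{Step 4: the minimizers.}
By \eqref{eq:tv} and the choice of $E$, with probability tending to one $\nu_n$ is supported on $E$ and both $\TV(\nu_n,\nu)$ and $\TV(\mu_n,\mu)$ are at most $\rho$. We work on this event.

By \eqref{eq:atoms}, the empirical objective at $g^*$ is at most $\omega(3\rho+n^{-2})\preceq\omega n^{-1/5}$. If $g(E)$ misses a point $y'\in Y$, the objective at $g$ is at least $\frac12\omega\mu_n\{y'\}$, which is at least a constant times $\omega n^{-1/6}$. The objective depends only on $g|_E$, and $\mathcal T$ is finite. So if $\omega>0$ and $n$ is large, a minimizer exists and every minimizer $\hat g$ has $\hat g|_E\in\mathcal T$. If $\omega=0$, then $\hat g=g^*$ is such a minimizer.

Finally, the evaluation function $h(x)=x$ on $[0,1]$ has integral at least $\rho b$ under $\mu$ and at most $\rho b/2+n^{-2}$ under $\hat g_\#\nu$. Hence
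\[
d_\cH(\hat g_\#\nu,\mu)\ge\rho b/2-n^{-2}\asymp n^{-1/5}(\log n)^{-60},
\]
which exceeds $n^{-1/4}$ for large $n$. \qed

\end{document}
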